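# Covering Problems: Gimpel's Reduction, Used in Both Directions, Has the Strength of Extended Frege Proofs

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Definitions and Elementary Results
3. Sorting Properties of the Reduction
4. Computations with Switches
5. Simulation of Certified Reductions: Equal Costs
6. Simulation of Certified Reductions: Unequal Costs
7. A Refinement for Graphs
8. Comparison with Other Methods of Solution

## Abstract

Gimpel's reduction applies to a covering problem only when some row has two 1's. We determine what it can do if it may also be undone, dominated rows being discarded as usual. Every unit-cost problem with $n$ columns is then solved in at most $n^2$ steps with one spare column, although the rows may become very numerous.

The main theorem takes the rows into account. For any two covering problems, the least total size of a sequence of steps from one to the other is polynomially related to the least size of an Extended Frege certificate of their equivalence. This holds for unit costs and, with the weighted form of the rule, for integer costs written in binary. For graphs, the elimination of vertices of degree at most three, used in both directions, has the same strength, while degree two is insufficient. These results convert proofs into reductions and back. They do not give a fast way of finding either.

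## 1. Introduction

Suppose that $A$ is a $(0,1)$-matrix with $n$ columns and no zero row, and that column $j$ has a positive integer cost $c_j$. The covering problem is to

$$\text{minimize } cy \quad\text{subject to}\quad Ay\ge(1,\dots,1),\quad y\in\{0,1\}^n .$$

A *reduction* replaces such a problem by another whose optimum differs by a known amount. One of the oldest is due to Gimpel [2]. Lawler [1] used the duality between constraints and solutions to extend it to rows of any length. He left open how the resulting method compares with integer programming, enumeration and branching. Behind this lies a broader question: how much can be done by reduction alone, and which rules are needed?

We show that Gimpel's original rule, together with its inverse, is enough. It reproduces, with polynomial overhead, every reduction that has a certificate in the Extended Frege proof system, as defined in Section 2. The reduction need not be local, and the problem need not be solved in order to reproduce it. Conversely, every sequence of Gimpel steps yields such a certificate. In particular, any solution by cutting planes, by branch and bound with linear programming bounds, or by Lawler's method can be rewritten as a sequence of Gimpel steps of polynomially related size.

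The proof rests on an identity that is easily seen on the solution side of Lawler's duality: one backward step followed by one forward step acts on the covers as a gate of a sorting network.

Some conventions are as follows. Costs equal 1 except in Section 6, and $\tau(A)$ denotes the optimum. In Boolean expressions, addition means OR and multiplication means AND. In a graph, $N(v)$ and $N[v]$ are the open and closed neighborhoods of $v$, and $\alpha$ is the largest size of a stable set.

## 2. Definitions and Elementary Results

A *table* is a finite family of nonempty sets of columns, called rows. We identify it with the monotone function $\prod_a\sum_{j\in a}y_j$, which is true exactly on its covers. It is stored by its minimal rows, which the function determines [1, Section 3]. Thus dominated rows and empty columns may be added or dropped at will, and columns may be renamed. No other simplification is assumed.

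The empty table is the function 1. The function 0 is allowed inside expressions. The *size* of a table is one plus the number of 1's in its minimal rows. Tables with $m$ and $m'$ rows have a product with at most $m+m'$ rows and a sum with at most $mm'$ rows [1, Section 4].

Suppose that $\{x,y\}$ is a row, possibly a dominated one. *Gimpel's reduction* is

$$(x+y)(x+P)(y+Q)R\ \longrightarrow\ (z+P+Q)R, \tag{2.1}$$

where $P,Q,R$ do not involve $x,y,z$. In words, the rows $\{x,y\}$, $\{x\}\cup P_i$ and $\{y\}\cup Q_j$ are replaced by the rows $\{z\}\cup P_i\cup Q_j$. In terms of covers the rule reads

$$xp+yq+xyr\ \longrightarrow\ p+q+zr, \tag{2.2}$$

for arbitrary monotone functions $p,q,r$ of the other columns. To pass between the two forms, put $(p,q,r)=(QR,PR,R)$ or $(P,Q,R)=(q,p,p+q+r)$. The case $q=r=0$ removes an essential column.

A *move* is an application of this rule in either direction. A *chain* is a sequence of tables joined by moves, and its size is the sum of their sizes. A chain *empties* $A$ if it leads from $A$ to the empty table.

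**Lemma 2.1.** A forward move lowers the optimum by exactly 1.

PROOF: Given a cover of the left side of (2.1), put $z=xy$. Given a cover of the right side, put $x=y=1$ if $z=1$. If $z=0$, put $(x,y)=(1,0)$ when $Q$ holds and $(0,1)$ otherwise. These maps send covers to covers and change the cost by $-1$ and $+1$ respectively. Q.E.D.

A chain that empties $A$ therefore solves the problem: tracing it backward produces an optimal cover.

An *Extended Frege* (EF) proof [3] is an ordinary propositional proof in which new variables may be defined as abbreviations, so that it can refer to circuits. We use Cook's theorem [4] that the propositional translations of a theorem of his system PV of polynomial-time reasoning have EF proofs constructible in polynomial time. This covers the elementary facts about sorting, counting and binary arithmetic. In particular, it does not matter which of the usual circuits is used to compare costs.

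A *certificate* for tables $A$ and $B$, with costs $c$ and $c'$, consists of an integer $d$, circuits $\varphi$ and $\psi$, and EF proofs of

$$A(x)\ \Rightarrow\ B(\varphi(x))\ \text{ and }\ c'\varphi(x)\le cx-d,$$

$$B(x')\ \Rightarrow\ A(\psi(x'))\ \text{ and }\ c\,\psi(x')\le c'x'+d .$$

It shows that $\tau(A)=\tau(B)+d$, by translating solutions in both directions.

## 3. Sorting Properties of the Reduction

Let $u$ and $v$ be any two columns of a table $g$. To *compare* $u$ with $v$ is to make the replacement

$$g=g_0+up+vq+uvr\ \longmapsto\ g_0+u(p+q)+uvr. \tag{3.1}$$

The new covers are obtained by applying the map $(u,v)\mapsto(u+v,\,uv)$ to the old covers and closing upward. In terms of rows, the replacement is

$$(u+P)(v+Q)(u+v+S)R\ \longmapsto\ (u+PQS)(v+P+Q)R. \tag{3.2}$$

**Lemma 3.1.** A comparison is effected by two moves. The intermediate table has one additional column, and its size is polynomial in that of $g$.

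PROOF: Take $g_0,p,q,r$ to be the four restrictions of $g$, none of which has more rows than $g$. Let

$$h=xg_0+yvq+xy(p+vr).$$

Applying (2.2) to $x,y$, with $u$ as the new column, gives $g$. But also

$$h=x(g_0+yp)+v(yq)+xv(yr).$$

Applying (2.2) to $x,v$ therefore gives $g_0+y(p+q)+yzr$, which is the right side of (3.1) after renaming. Q.E.D.

**Theorem 3.2.** Every unit-cost table with $n$ columns can be emptied in at most $n^2$ moves, with at most $n+1$ columns present at any time.

PROOF: Perform the $n(n-1)/2$ comparisons of a bubble-sort network. Each gate is a monotone map, so the upward closures may all be postponed to the end. The final covers thus form the upward closure of the sorted original covers, and the final table is $y_1y_2\cdots y_\tau$. Its essential columns are removed by $\tau\le n$ further moves. Q.E.D.

As an example, the table $a_1a_2+b_1b_2+e_1e_2$ has eight rows of three 1's each, and no dominated row or column. One backward move and two forward moves give

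$$a_1a_2+b_1b_2+e_1e_2\ \longleftarrow\ xa_1a_2+yb_1b_2+xye_2\ \longrightarrow\ a_1a_2+y(b_2+e_2)\ \longrightarrow\ a_2+b_2+e_2 .$$

The forward moves use the rows $\{x,b_1\}$ and $\{a_1,y\}$. A single row remains, so the optimum was 2.

Theorem 3.2 does not control the number of rows. For that purpose we spend more columns.

## 4. Computations with Switches

Fix an integer $M\ge1$. A *block* is a product of $M$ columns that occur only through this product.

**Lemma 4.1.** Let $X,Y,W$ be disjoint blocks, and let $g_0,p,q,r$ involve only other columns. Each of the following changes is effected by $O(M)$ moves, through tables of size polynomial in $M$ and the sizes of $g_0,p,q,r$:

(a) $Xp+Yq+XYr\ \mapsto\ p+q+Wr$;

(b) $g_0+Xp+Yq\ \mapsto\ g_0+X(p+q)$.

PROOF: For (a), apply (2.2) to corresponding columns of $X$ and $Y$ in turn. After $i$ moves the table is $X_{>i}p+Y_{>i}q+W_{\le i}X_{>i}Y_{>i}r$, where the subscripts indicate partial products.

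For (b), compare corresponding columns in turn. After $i$ comparisons the table is $g_0+X_{\le i}(X_{>i}p+Y_{>i}q)$. Q.E.D.

Blocks allow a table to imitate Boolean variables that may be negated. We call these *switches*. A *formula* $F$ is a set of clauses, each a sum of switch literals and unnegated ordinary columns. Its *width* is the largest number of switch literals in a clause. All formulas below have width bounded by an absolute constant.

Give each literal $\ell$ a block $[\ell]$, and take one more block $Z$. Let $\tilde F$ be the product of the clauses, with each literal replaced by its block. Define

$$T(F)=(Z+\tilde F)\prod_e\big([e]+[\bar e]\big),$$

the product being over the switches. A clause of width $w$ contributes at most $M^{w+1}$ rows, so $T(F)$ has polynomial size. The table is unchanged by *weakening*, that is, by adding a clause which contains a present clause or a complementary pair of literals.

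To *eliminate* a switch $e$ is to replace the clauses $e+C$ and $\bar e+D$ by all their resolvents $C+D$, as in [5]. Clauses containing both $e$ and $\bar e$ are dropped first.

**Lemma 4.2.** If $F'$ results from $F$ by eliminating a switch, then $T(F)$ and $T(F')$ are joined by a chain of size polynomial in $M$ and the size of $F$.

PROOF: Write $\tilde F=([e]+P)([\bar e]+Q)R$, and let $\Pi$ be the product of the factors $[e']+[\bar e']$ for the other switches. Then

$$T(F)=[e]\,\Pi(Z+QR)+[\bar e]\,\Pi(Z+PR)+[e][\bar e]\,\Pi(Z+R).$$

Lemma 4.1(a) changes this to $\Pi(P+Q)R+Z\Pi+W\Pi R$. Lemma 4.1(b), applied to $Z$ and $W$, then gives $\Pi(P+Q)R+Z\Pi=T(F')$. Q.E.D.

In particular, unused switches may be added or removed.

**Lemma 4.3.** Each of the following changes to $F$, and hence its reverse, is effected on $T(F)$ by a chain of polynomial size:

(a) adding a resolvent of two clauses;

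(b) adding a clause that is *blocked* on one of its switch literals [6], meaning that every resolvent on that literal contains a complementary pair;

(c) replacing a clause $C+D$ by $C+e$ and $\bar e+D$, where $e$ is new;

(d) replacing an ordinary column $y$ everywhere by a new switch $x$, and adding the clause $\bar x+y$.

PROOF: In (a) and (b), eliminating the switch concerned gives the same table before and after the change. In (c) and (d), eliminating the new switch restores $F$. Q.E.D.

A new switch $e$ can be defined as $\ell\ell'$ by adding the blocked clauses $\bar e+\ell$, $\bar e+\ell'$ and $e+\bar\ell+\bar\ell'$. Sums are defined in the same way. A *derivation* is a sequence of definitions, resolutions and weakenings, all of bounded width.

An EF proof of switch clauses of bounded width, from other such clauses, can be turned into a derivation in polynomial time. This is the usual translation into extended resolution [3]. One defines a switch for each subformula and derives a unit clause for each line. Each inference involves a bounded number of these switches, so the completeness of resolution supplies it in bounded width.

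Write $F\approx F'$ if a chain from $T(F)$ to $T(F')$ can be built in time polynomial in $M$ and the sizes of the formulas and derivations involved. Suppose that $G$ is derived from $F$ and mentions no switch defined along the way. Then $F\approx F\cup G$, since we may carry out the derivation and remove the unwanted clauses in reverse order. Consequently two sets of clauses may be exchanged if each is derivable from the other in the presence of the rest.

The next lemma goes further. It adds constraints on switches whose values are not determined by the old ones. This needs an argument, because a chain cannot simply forget a clause.

**Lemma 4.4.** Let $G(v)$ be a formula in ordinary columns, switches of $F$, and new switches $v_1,\dots,v_s$. Suppose that a derivation from $F$ defines distinct switches $w_1,\dots,w_s$ and yields $G(w)$. Then $F\approx F\cup G(v)$.

PROOF: Carry out the derivation, keeping its switches distinct from the $v_i$. Take one more new switch $t$, and proceed as follows.

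(1) Add $t+C(v)$ for each clause $C$ of $G$. These clauses are blocked on $t$.

(2) For each $i$, add $\bar t+\bar v_i+w_i$ and $\bar t+v_i+\bar w_i$. These are blocked on their literals of $v_i$, since every resolvent contains $t,\bar t$ or $w_i,\bar w_i$.

(3) From $C(w)$ and the clauses of (2), derive $\bar t+C(v)$ by replacing one literal at a time. Resolve with (1) to obtain $C(v)$. Do this for each $C$, and remove the intermediate clauses.

(4) Remove the clauses of (1), which are now weakenings. Then remove those of (2), which are now blocked on $\bar t$.

(5) Undo the original derivation, retaining $G(v)$. This is possible because $G(v)$ mentions no switch that the derivation defined. Q.E.D.

## 5. Simulation of Certified Reductions: Equal Costs

**Theorem 5.1.** For unit-cost tables $A$ and $B$, a certificate can be converted in polynomial time into a chain from $A$ to $B$. Conversely, a chain can be converted in polynomial time into a certificate.

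PROOF: Given a chain, compose the maps of Lemma 2.1 to obtain $\varphi$ and $\psi$. For a single move, the two implications are proved by a case analysis on $x,y,z$ and a row-by-row check of (2.1). These proofs have polynomial size, and they are joined by naming each successive cover with new variables.

Now let a certificate be given. By symmetry assume $d\ge0$. Adding $d$ essential columns to $B$ reduces us to the case $d=0$. After adding empty columns and renaming, both tables have columns $y_1,\dots,y_n$. Take $M=n$. The first three steps bring $A$ to a standard form.

(a) *Introduce the block $Z=z_1\cdots z_n$.* Let

$$f_i=A+z_1\cdots z_i\,y_{i+1}\cdots y_n .$$

The set of all columns is a cover, so $f_0=A$. By (3.1), comparing $y_i$ with $z_i$ carries $f_i$ to $f_{i-1}$. Reversing these comparisons leads from $A$ to $f_n=Z+A$. This is $T(F)$, where $F$ consists of the rows of $A$ and has no switches.

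(b) *Separate the constraints from the costs.* Use Lemma 4.3(c) to split the rows into clauses with at most three terms. Then use Lemma 4.3(d) to replace each $y_j$ by a switch $x_j$. The column $y_j$ now occurs only in the clause $\bar x_j+y_j$. In general, call $\bar a+y$ a *charge* on the switch $a$ if $y$ occurs in no other clause.

(c) *Sort the charges.* Given charges $\bar a+y_i$ and $\bar b+y_j$, define switches $a'=a+b$ and $b'=ab$. Compare $y_i$ with $y_j$. By (3.2), with $P=Z+[\bar a]$, $Q=Z+[\bar b]$ and $S=1$, this replaces the two charges by

$$\bar a+y_i,\qquad \bar b+y_i,\qquad \bar a+\bar b+y_j .$$

In the presence of the definitions, these three clauses and the two clauses $\bar a'+y_i$, $\bar b'+y_j$ are derivable from each other. We may therefore move the charges to $a'$ and $b'$.

Do this for each gate of a sorting network. We reach $T(F_A)$, where $F_A$ consists of the split rows on $x_1,\dots,x_n$, the definitions of the network, and the charges $\bar s_j+y_j$ on its outputs. The output $s_j$ says that $x$ has at least $j$ 1's.

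(d) *Exchange the problems.* In the same way, $B$ leads to $T(F_B)$. Give $F_B$ its own switches, written with primes, but the same ordinary columns and the same block $Z$.

We apply Lemma 4.4 with $F=F_A$ and $G=F_B$. Define the value of $x'$ to be $\varphi(x)$. Define the value of each splitting switch to be the sum of the terms of the row that it replaces, and the values of the network switches by their gates. From $F_A$ we derive $A(x)$. The certificate then gives $B(\varphi(x))$, and hence the split rows of $B$. It also gives the cost inequality, and hence the clauses $\bar s'_j+s_j$. Resolving these with $\bar s_j+y_j$ gives $\bar s'_j+y_j$.

All clauses of $F_B$ have now been derived for the defined values, so $F_A\approx F_A\cup F_B$. Using $\psi$ in place of $\varphi$ gives $F_B\approx F_A\cup F_B$. Since moves are reversible, we have a chain through

$$A,\quad T(F_A),\quad T(F_A\cup F_B),\quad T(F_B),\quad B .$$

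Q.E.D.

**Corollary 5.2.** The following hold for unit-cost tables.

(a) Suppose that a polynomial-time algorithm maps each $A$ to a table $B$ and an offset $d$, with polynomial-time maps $\varphi,\psi$ for which the two implications of Section 2 are provable in PV. Then a chain from $A$ to $B$ can be computed in polynomial time.

(b) The least size of a chain emptying $A$ is polynomially related to the least size of an EF proof that every cover of $A$ has at least $\tau(A)$ columns.

(c) Every table can be emptied by a chain of polynomial size if and only if every tautology has an EF proof of polynomial size.

PROOF: Part (a) follows from Cook's theorem. For (b), take $B$ empty. A certificate then amounts to an optimal cover together with a proof of the lower bound.

One direction of (c) follows from (b). For the other, let $\Phi$ be an unsatisfiable set of clauses in $N$ variables. Let $A_\Phi$ have a column for each literal and one further column $z$. Its rows are the complementary pairs, and the sets $C\cup\{z\}$ for $C\in\Phi$. Then $\tau(A_\Phi)=N+1$. In a proof of this lower bound, substitute each literal for its column and 0 for $z$. Exactly $N$ columns are then true, so we obtain a refutation of $\Phi$. Q.E.D.

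## 6. Simulation of Certified Reductions: Unequal Costs

Let the costs be positive integers, and let the size of a table include their binary lengths. For a row $\{x,y\}$ with $c_x\le c_y$, the constructions of [1, Sections 6 and 7] give the weighted rule

$$xp+yq+xyr\ \longrightarrow\ p+w(q+zr),\qquad c_z=c_x,\quad c_w=c_y-c_x. \tag{6.1}$$

When $c_x=c_y$ the factor $w$ is omitted, and this is (2.2). The optimum falls by $c_x$. Covers are mapped forward by $w=y$, $z=xy$. They are mapped backward by $(x,y)=(1,0)$ if $p$ holds, and $(x,y)=(z,1)$ otherwise.

**Theorem 6.1.** Theorem 5.1 holds for positive integer costs written in binary, with (6.1) as the move.

PROOF: A chain gives a certificate as before. For the converse, observe first that two columns occurring only through their product can be merged:

$$g_0+uu'g_1\ \longleftarrow\ xg_0+yu'g_1\ \longrightarrow\ g_0+yg_1 .$$

Here $c_x=c_{u'}$ and $c_y=c_u+c_{u'}$, and the two moves use the rows $\{x,y\}$ and $\{x,u'\}$. In reverse, any column can be split into a product of the same total cost.

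Make $d=0$ by adding at most one essential column. Let $2^L$ be the least power of two exceeding the total cost of each table, and use an empty column to bring each total to $2^L$. Carry out step (a), giving $z_i$ the cost of $y_i$, and merge the $z_i$ into one column. From now on every block is a single column of cost $2^L$, so Section 4 applies with $M=1$.

Carry out step (b). Split each charge according to the binary expansion of its cost, and say that a charge of cost $2^i$ has *level* $i$. Introduce the bits $r_0,\dots,r_{L-1}$ of a slack number $r$, with a charge of level $i$ on $r_i$. Add clauses for a circuit asserting the arithmetic inequality $cx+r<2^L$. Lemma 4.4 permits these additions, using the value $r=0$.

Step (c) is replaced by binary addition. Take two charges of level $i$, on $a$ and $b$, and define switches for $a+b$, $ab$ and the exclusive sum $a\oplus b$. As before, the charges can be moved to $a+b$ and $ab$. Next, comparing charges on $a\oplus b$ and $ab$ gives three clauses that can be exchanged for a single charge on $a+b$. Reversing this operation leaves three charges of level $i$, on $a\oplus b$, $ab$ and $ab$. The last two merge into one charge of level $i+1$. We have thus carried out a half adder.

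Repeat until no level holds two charges. If there are $K$ charges, their number stays fixed and no occupied level is vacated. Hence no level exceeds $L+K$, and at most $K(L+K)$ half adders are used. The charged switches are now provably the binary digits of the number $cx+r$. Those of level at least $L$ are provably false, so their charges can be removed. Move the other charges to new switches $N_0,\dots,N_{L-1}$, defined as copies. The resulting formula $F_A$ says that $x$ is a cover and $N=cx+r$, and it charges for the bits of $N$.

Construct $F_B$ likewise, sharing with $F_A$ only the switches $N_i$ and their charges. In step (d), use the values $x'=\varphi(x)$ and $r'=N-c'x'$. The certificate proves that $x'$ is a cover and that $0\le r'<2^L$. Thus $F_A\approx F_A\cup F_B$, and the argument ends by symmetry. Q.E.D.

## 7. A Refinement for Graphs

A graph is a unit-cost table whose rows are its edges, but the chains above leave the class of graphs. We now show that this can be avoided.

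The *struction* [7] at a vertex $v$, with neighbors $v_1,\dots,v_k$ in any order, deletes $N[v]$ and adds a vertex $v_{ij}$ for each nonadjacent pair $v_i,v_j$ with $i<j$. This vertex is joined to the surviving neighbors of $v_i$ and of $v_j$. It is joined to $v_{i'j'}$ if $i\ne i'$ or if $v_jv_{j'}$ is an edge. A struction lowers $\alpha$ by one. A *graph move* is a struction at a vertex of degree at most three, or the inverse of one.

**Lemma 7.1.** Each of the following changes preserves $\alpha$ and takes a bounded number of graph moves:

(a) deleting $u$, when $N[v]\subseteq N[u]$ for some $v\ne u$;

(b) adding or deleting an edge $bc$, when some $a\in N(b)\setminus N[c]$ has $N(a)\subseteq N[b]\cup N(c)$.

PROOF: (a) Let $S=N(v)\setminus\{u\}$. Delete the edges between $\{u,v\}$ and $S$. Add a vertex $q$ joined to $S$, and a vertex $p$ joined to $u,v,q$. In this graph the struction at $p$ gives the original graph, and the struction at $v$ gives the original graph without $u$.

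(b) The condition does not depend on whether $bc$ is present, so suppose it is absent. Add vertices $p,q$ and edges $pb,pc,pq$. The struction at $q$ removes them. The struction at $p$, in the order $c,b,q$, gives the original graph together with the edge $bc$ and a new vertex joined to the original set $N[b]\cup N(c)$. The closed neighborhood of this vertex contains that of $a$, so (a) deletes it. Q.E.D.

**Theorem 7.2.** For two graphs, certificates and sequences of graph moves between them can be converted into each other in polynomial time.

PROOF: A graph move has a short certificate, by a case analysis on which of the at most three neighbors of $v$ have a neighbor outside $N[v]$ in the stable set.

For the converse, associate a graph $\Gamma(A)$ with each list $A$ of rows. It has a vertex $j$ for each column, and a clique $K_S=\{(S,j):j\in S\}$ for each row $S$, with $(S,j)$ joined to $j$. If $A$ is a graph, $\Gamma(A)$ is obtained by subdividing each edge twice, which takes one graph move per edge. By Theorem 5.1 it suffices to imitate (2.1) on $\Gamma(A)$.

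Let $H=\Gamma(A)$, and consider the clique $K$ of one additional row $D$. We try to delete $K$ by first enlarging it. Say that $X\subseteq V(H)$ is *obtained* once some vertex of $K$ has neighborhood $X$ in $H$. Initially $\{j\}$ is obtained for each $j\in D$. If the empty set is obtained, Lemma 7.1(a) reduces $K$ to an isolated vertex, which can be deleted. There are four ways to obtain new sets.

(i) Any superset of an obtained set can be obtained, by reversing Lemma 7.1(a).

(ii) Suppose that $X\cup\{b\}$ is obtained, and that $a\in N_H(b)\setminus X$ has $N_H(a)\subseteq N_H[b]\cup X$. Then $X$ can be obtained. Use Lemma 7.1(b), with $c$ a copy of the vertex for $X\cup\{b\}$.

(iii) Suppose that $X\cup\{c\}$ and $Y$ are obtained, where $c\notin Y$ and $Y\subseteq X\cup N_H(c)$. Then $X$ can be obtained. Use Lemma 7.1(b), with $a$ the vertex for $Y$ and $b$ a copy of the vertex for $X\cup\{c\}$.

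(iv) Suppose that $S$ is a row of $A$, that $K_S\not\subseteq X$, and that $X\cup\{j\}$ is obtained whenever $(S,j)\in K_S\setminus X$. Then $X$ can be obtained. Indeed, for each such $j$, rules (i) and (ii) with $a=(S,j)$ give $Y_j=(X\cup K_S)\setminus\{(S,j)\}$. Now obtain $X\cup K_S$ by (i), and remove these vertices $(S,j)$ one at a time by (iii), using $Y_j$.

By (iv) with $X$ empty, a dominated row $D$ can be deleted, and hence also added. The same is true under the following *exchange condition*: $A$ has a row $E=\{u,v\}$ with $u\in D$ and $v\notin D$, and for every other row $Q$ of $A$ containing $v$, the set $(Q\setminus\{v\})\cup D$ contains a row of $A$.

To see this, obtain $\{(E,v)\}$ by (i) and (iv). Then obtain $X_0=N_H(v)\setminus\{(E,v)\}$ by (i) and (ii), with $a=v$. We remove the elements of $X_0$ in turn. Suppose that $X\cup\{(Q,v)\}\subseteq X_0$ is obtained, and choose a row $S\subseteq(Q\setminus\{v\})\cup D$ of $A$. For $j\in S\cap D$, obtain $X\cup\{j\}$ by (i). For the other $j\in S$, obtain it by (i) and (ii), with $a=(Q,j)$ and $b=(Q,v)$. Since $v\notin S$, the clique $K_S$ misses $X$, and (iv) gives $X$.

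Finally, start with the rows on the left of (2.1), and do the following.

(1) Add the dominated rows $\{x\}\cup P_i\cup Q_j$.

(2) Delete each row $\{x\}\cup P_i$, by exchange with $(u,v)=(x,y)$.

(3) Add the row $\{y\}$, by exchange with $(u,v)=(y,x)$.

(4) Delete the other rows containing $y$, and then the isolated edge formed by $y$ and its row.

This leaves the right side of (2.1), with $x$ in place of $z$. Polynomially many graph moves have been used. Q.E.D.

If the number of moves is not restricted, very little room is needed.

**Theorem 7.3.** Every graph with $n$ vertices can be emptied by a sequence of graph moves, possibly a very long one, with at most $2n+O(1)$ vertices present at any time.

PROOF: Let $L$ and $R$ be disjoint vertex sets, completely joined to each other, and let $t$ lie in neither. We can *split* $t$ into adjacent vertices $t'$ and $t''$ whose other neighbors are $N(t)\cup R$ and $N(t)\cup L$ respectively. To do so, add $t'$ by reversing Lemma 7.1(a). Then join $t$ to $L$ by Lemma 7.1(b), with $a=t'$, and rename it $t''$.

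Let $J$ consist of all vertices of a graph $H$ outside $L\cup R$. Split them in turn, each time adding $t'$ to $L$ and $t''$ to $R$. The result is the complete join of copies of $H[L\cup J]$ and $H[R\cup J]$. Taking $L$ empty shows that a stable set of size at most $\alpha(H)$ can be joined completely to $H$, or removed again.

We claim that if $\alpha(H-t)=\alpha(H)$ and $U=V(H)\setminus N[t]$, then $t$ can be deleted using at most $|U|+O(1)$ additional vertices. If $U$ is stable, take $L=\{t\}$ and $R=N(t)$. This gives $H-t$ joined to a stable set of size $|U|+1\le\alpha(H-t)$, which we remove. If $U$ contains an edge $ab$, split $t$ with $L=\{a\}$ and $R=\{b\}$. This adds one vertex, and each of $t',t''$ has $|U|-1$ nonneighbors. Delete them one after the other, by induction on $|U|$.

Apply the claim to each vertex outside a fixed maximum stable set, and then delete the isolated vertices. Q.E.D.

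Degree three cannot be lowered to two, even if other common rules are added. A *crown reduction* deletes a stable set $I$ and its neighborhood, provided that the neighborhood can be matched into $I$.

**Theorem 7.4.** There is a graph with 18 vertices that cannot be emptied by structions at vertices of degree at most two, deletions as in Lemma 7.1(a), crown reductions, and their inverses.

PROOF: Assign to each vertex $v$ a subspace $U_v$ of $\mathbb R^4$, with orthogonal subspaces at adjacent vertices. Let $\beta$ be the maximum of $\frac14\sum_v\dim U_v$. This is the projective packing number [8], restricted to one fixed space. We show that $\beta-\alpha$ is invariant.

A deletion as in Lemma 7.1(a) preserves $\beta$, since $U_v$ may be replaced by $U_u\oplus U_v$. A crown contributes at most $|I|$ to $\beta$, because of the matching, and this is attained by assigning $\mathbb R^4$ to each vertex of $I$. Its removal therefore lowers both $\beta$ and $\alpha$ by $|I|$. These two rules account for all the permitted structions, except at a vertex $v$ with two nonadjacent neighbors $a,b$.

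In that case give the new vertex the space $U_a\cap U_b$. Since $U_a$ and $U_b$ lie in $U_v^\perp$, its dimension is at least $\dim U_a+\dim U_b+\dim U_v-4$. Conversely, if the new vertex has the space $U$, put $U_a=U_b=U$ and $U_v=U^\perp$. Thus $\beta$ falls by exactly one.

There are 18 lines in $\mathbb R^4$ forming nine orthogonal bases, with each line in exactly two of them [9]. Their orthogonality graph has $2\alpha\le9$, so $\alpha\le4$, whereas $\beta\ge18/4$. The empty graph has $\beta=\alpha=0$. Q.E.D.

## 8. Comparison with Other Methods of Solution

Corollary 5.2(b) allows chains to be compared with:

1. integer programming by cutting planes;
2. branching and enumeration;
3. Lawler's method.

EF simulates cutting planes with polynomial overhead [10], so chains do as well. The converse is false. Pudlák's clique–coloring formulas $\Phi$ require cutting-plane refutations of size $2^{N^{\Omega(1)}}$ [11]. By the substitution in Corollary 5.2(c), the same bound applies to proving the optimum of $A_\Phi$. These formulas reduce to the pigeonhole principle, which has short EF proofs [3]. Since a cover of $A_\Phi$ with only $N$ columns would satisfy $\Phi$, the table $A_\Phi$ is emptied by a chain of polynomial size.

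A branch-and-bound tree with linear programming bounds is a proof by cases, with a linear combination of inequalities at each leaf. Enumeration by multiplying out the rows proves, one row at a time, that every cover contains a listed cover. Both give EF proofs of size polynomial in the record of the computation, and hence chains.

An iteration of Lawler's method is justified by deleting from a cover its first column in the reducing row. His method is therefore simulated too, and it can be exponentially worse than a chain. Take $2s$ rows arranged in $s\ge2$ pairs. Give each row a private column, and add columns $e_1,\dots,e_s$, where $e_i$ lies in all rows except those of pair $i$. The optimum is 2, and this has a short proof. Whichever row is used for reduction, the next table is formed from unions that take a row from each of the other $s-1$ pairs. Each such choice occurs with no further private column, so at least $2^{s-1}$ minimal rows result, with or without his refinement.

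None of this provides a rule for choosing moves. A procedure that emptied every table in time polynomial in the size of its smallest emptying chain would find EF refutations in time polynomial in their least size. That would break the RSA cryptosystem [12].

The closest earlier work on reductions is that of Figiel, Froese, Nichterlein and Niedermeier [13]. They proposed undoing rules for vertex cover and showed experimentally that this gives smaller irreducible graphs. They built on the use of enlarging structions by Gellner et al. [14]. Theorems 7.2–7.4 show which rules suffice for this approach, how long the sequences must be, and how much enlargement is enough. Vatshelle, Langedal and Grossmann [15] encode the branches of a search as vertices of a weighted graph, an idea related to the proof of Theorem 7.3. The rule of Lemma 7.1(b) goes back to Butz, Hammer and Haussmann. The splitting operation is the inverse of the magnet reduction of Hammer and Hertz, and Lévêque and de Werra [16] decomposed such reductions into edge and twin deletions.

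The easier direction of Theorem 5.1, from reductions to proofs, is in the spirit of Istrate, Bonchiş and Crăciun [17]. The model for the harder direction is the theorem of Pitassi and Urquhart [18] that the Hajós calculus for graph coloring is equivalent to EF. Krajíček [19], following Jain and Jin, relates EF proofs to the rewriting of equivalent circuits. Here each move must be reversible and must shift an optimum by an exact amount, while the set of solutions changes. The temporary switch in Lemma 4.4 adapts a device of Heule and Biere [20] to this requirement, and the comparison (3.1) is a relative of the shifting operation of extremal set theory.

Finally, the starting point was Lawler's interpretation [1] of Gimpel's rule as a union of sets of covers. Formula (2.2) is that interpretation, and Lemma 3.1 comes from applying it to one table in two ways.
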